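# How Many Target Observations Does Transfer Learning Need? A Weak Factor under Unknown Serial Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how often a target must be observed before it can be imputed from an auxiliary panel in which their common factor is too weak for principal components. There is one stationary factor. A fixed number of target series is observed with i.i.d. Gaussian noise on $m$ random dates. The $T\times N$ auxiliary panel has Gaussian errors that are independent of the factor and have unknown, absolutely summable covariances. Its squared loadings sum to at least a known level $N/(\rho T)$, where $\rho$ diverges within a range that we specify.

If the factor is non-Gaussian and driven by i.i.d. innovations, then $(2+\epsilon)\log\rho/\mathcal I$ dates suffice, where $\mathcal I$ is the mutual information between the factor and the target on one date. The estimator does not use the law of the factor, but it requires exhaustive search. For i.i.d. sub-Gaussian factors the constant 2 is exact: below it, no estimator asymptotically beats imputing zeros in the worst case. For an i.i.d. Gaussian factor the required number of dates is $\rho^2$, up to a factor $\log T$. In a simple instance of the model with $m=o(\sqrt T)$, one-factor target-PCA is inconsistent for every target weight.

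## 1 Introduction

Series that are rarely observed are often imputed from large panels that are observed all the time. Duan, Pelger, and Xiong (2024) formalize this idea with target-PCA, which extracts principal components from a weighted combination of a target panel and an auxiliary panel. Their theory permits weak factors in the target, and their Appendix C permits the target to be observed on only $T^\alpha$ dates. The factors supplied by the auxiliary panel are assumed to be strong.

This assumption is most doubtful when the auxiliary panel is very wide and was not assembled for the target. Let $a$ be the sum of its squared loadings on the factor of interest. Under the usual weak dependence conditions, principal components are consistent if $a\to\infty$ and
$$\rho=\frac{N}{aT}$$
tends to zero (Bai and Ng, 2023). If instead $\rho\to\infty$, serial correlation in the errors can imitate the factor. The target then has to tell the factor from its imitations, and the number $m$ of observed dates becomes the scarce resource.

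We determine how large $m$ must be. We work with one factor, Gaussian errors independent of it, a fixed number of target series, randomly sampled dates, and a known lower bound $a$ on the strength. The strength satisfies
$$a\gg 1+\sqrt{N/T}+N\sqrt{\log T}/T^{3/2},\qquad \log\rho\gg\log\log T .$$
For an i.i.d. sub-Gaussian factor the answer is as follows.

| Law of the factor | Every estimator fails if | Consistent imputation is possible if |
|---|---|---|
| Non-Gaussian | $m\le(2-\epsilon)\log\rho/\mathcal I$ | $m\ge(2+\epsilon)\log\rho/\mathcal I$ |
| Gaussian | $m\ll\rho^2$ | $m\gg\rho^2\log T$ |

For example, let $N=T^2$ and $a=T^{3/4}$. A Gaussian factor needs about $\sqrt T$ dates, while any other law needs $\log T/(2\mathcal I)$. The positive result in the first row also covers serially dependent factors with only two moments. We further show that the first restriction on $a$ is necessary up to $\sqrt{\log T}$, and that reweighting the panels does not reach this range.

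Our estimator first uses the auxiliary panel alone to produce a list of $\rho^{2+o(1)}$ time series, one of which is close to the factor. To do so it *adds* simulated factors to the data and fits them jointly with the true one. The fit is accurate on average over these factors and treats them symmetrically, so it is also accurate for the true factor. The target then selects from the list, at a rate of $\mathcal I$ nats per date.

Our work relates to the literature on weak factors, including Onatski (2012), Bai and Ng (2023), Choi and Yuan (2024), and Fan, Yan, and Zheng (2024). The results we know below the level $N/T$ use additional structure. Cai and Zhang (2018) and Zhang, Cai, and Wu (2022) work with independent noise. Lyu and Yuan (2025) need temporal weights that separate the factor from the errors. The supervised methods of Giglio, Xiu, and Zhang (2023) and Hounyo and Li (2026) need a subset of series in which the factor is pervasive. We allow uniformly small loadings, a serially independent factor, and arbitrary summable error covariances.

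Our work also complements research on combining panels. He, Liu, Sun, and Wang (2025) transfer loading spaces from panels with strong factors, and Brini and Seregina (2026) generalize the weighting in target-PCA. These papers analyze particular estimators, whereas we bound what any estimator can achieve.

Several ingredients are borrowed. Selecting from a list with a few trusted observations is the semi-verified learning scheme of Charikar, Steinhardt, and Valiant (2017). Our bound on the average fit uses the norm duality argument of noisy matrix decomposition (Agarwal, Negahban, and Wainwright, 2012). Exchangeable artificial variables serve a different purpose in Barber and Candès (2015). Identification through non-Gaussianity underlies independent component analysis (Comon, 1994), and we use it through a version of Pólya's (1923) theorem. The selection step and its converse adapt the channel coding arguments of Shannon (1948) and Wolfowitz (1957). To our knowledge, the construction of the list and the resulting sample sizes are new.

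Section 2 presents the model and the estimator, and Section 3 the assumptions. Section 4 contains the results. Section 5 adds further factors to the auxiliary panel, and Section 6 concludes. Proofs are in the Appendix.

## 2 Model Setup

### 2.1 Model

The auxiliary panel $X\in\mathbb R^{T\times N}$ and the target $Y\in\mathbb R^{T\times N_y}$ share a factor $F\in\mathbb R^T$:
$$X=F\Lambda_x^\top+e_x,\qquad Y=F\Lambda_y^\top+e_y .$$
We observe all of $X$, and the rows of $Y$ in a set $Q$ of $m$ dates. This combines the settings of Sections 6.1 and 6.2 of Duan, Pelger, and Xiong (2024), without their requirement that the factor be strong in $X$.

A set of dates used as a subscript selects rows. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm.

### 2.2 Main Objective and Key Challenge

We want to impute the common component $C=F\Lambda_y^\top$ on the missing dates. With $b=\|\Lambda_y\|^2$ and a factor of unit variance, the relative risk is
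$$R(\hat C)=\frac{\mathbb E\|\hat C_{Q^c}-C_{Q^c}\|_F^2}{(T-m)\,b}.$$
Imputing zeros has risk one.

The factor contributes $FF^\top/(\rho T)$ to $XX^\top/N$. A sum of $K$ independent matrices of this form has absolute row sums of order $\sqrt K/\rho$, because their signs cancel. A summable error covariance can therefore contain about $\rho^2$ imitations of the factor. The main difficulty is to show that no admissible covariance can do substantially more harm.

### 2.3 Estimator

**Simulated factors.** Let $(\varepsilon_t)_{t\in\mathbb Z}$ be i.i.d. uniform on $[0,1]$. A *path* of a function $h$ on $[0,1]^{\mathbb Z}$ is the vector with entries $h((\varepsilon_{t+i})_{i\in\mathbb Z})$, $t=1,\dots,T$.

Fix finitely valued functions $h_1,h_2,\dots$ with mean zero and variance one that are $L^2$-dense among all functions with these two moments. By repeating terms, we arrange that $|h_j|\le j$ and that $h_j$ depends only on the coordinates $|i|\le j$. Let $\psi_j$ be the characteristic function of $h_j$.

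**Tuning.** Take any $\omega\to\infty$ with
$$\omega^{10}\le\min\Big\{\frac{a}{1+\sqrt{N/T}},\ \frac{T}{\rho^2\log T},\ \log\rho\Big\},$$
and set $K=\lceil\omega^4\rho^2\log T\rceil$ and $\tau=\omega\sqrt{K\log T}$.

**Typical matrices.** Let $\mathcal U_j$ be the finite set of $T\times K$ matrices $U$, with rows $U_t$ and entries in the range of $h_j$, that satisfy:

- (U1) $\|U^\top U/T-I_K\|\le1/\omega$.
- (U2) $|U_s^\top U_t|\le\tau$ whenever $|s-t|>2j$.
- (U3) $\big|T^{-1}\sum_te^{\mathrm i\beta^\top U_t}-\prod_l\psi_j(\beta_l)\big|\le1/\omega$ whenever $\|\beta\|\le\omega$.

Write $[U]$ for $UU^\top$ with the entries $|s-t|\le2j$ set to zero. Let $\mathcal C_j$ be the convex hull of $\{[U]:U\in\mathcal U_j\}$.

**The list.** For each $j\le\omega$ with $\mathcal U_j$ nonempty, carry out three steps.

1. Simulate independent paths $g_2,\dots,g_K$ of $h_j$ and form $A=XX^\top/a+\sum_{l=2}^Kg_lg_l^\top$.
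2. Let $\hat L$ be the Frobenius projection of $A$ onto $\mathcal C_j$.
3. Write $\hat L=\sum_U\pi_U[U]$ as a convex combination, and draw $U^{(j)}$ from $\pi$.

The list $\mathcal L$ consists of the columns of all the $U^{(j)}$ and their negatives. It has at most $2\omega K$ members.

**Selection.** Let $(\hat b,\hat u)$ be the leading eigenpair of $Y_Q^\top Y_Q/m-I$, and put $\hat\Lambda_y=\max(\hat b,0)^{1/2}\hat u$. The *list estimator* is
$$\hat C=\hat v\hat\Lambda_y^\top,\qquad \hat v\in\arg\min_{v\in\mathcal L}\|Y_Q-v_Q\hat\Lambda_y^\top\|_F .$$

## 3 Assumptions

All limits are taken as $N,T\to\infty$.

**Assumption 1 (Observation pattern).** $Q$ is a uniformly random set of $m$ dates with $1\le m\le T/2$, independent of everything else.

**Assumption 2 (Factor model).**

1. *Factor:* $F$ is a path of a fixed function $h$ with mean zero and variance one. The law of $F_t$ is denoted by $\mu$.
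2. *Loadings:* The loadings are nonrandom and $\|\Lambda_x\|^2\ge a$. Both $N_y$ and $\Lambda_y\neq0$ are fixed.
3. *Errors:* $\operatorname{vec}(e_x)$ is centered Gaussian, and its covariance matrix has absolute row sums at most a fixed $M>1$. The entries of $e_y$ are i.i.d. $\mathcal N(0,1)$.
4. *Independence:* The innovations of $F$, the errors $e_x$, and the errors $e_y$ are mutually independent.

**Assumption 3 (Auxiliary strength).** With $\rho=N/(aT)$,
$$\frac{a}{1+\sqrt{N/T}}\to\infty,\qquad\frac{\rho^2\log T}{T}\to0,\qquad\frac{\log\rho}{\log\log T}\to\infty .$$

Assumption 2.1 covers stationary ARMA and GARCH factors with finite variance. Assumption 2.3 imposes the summability condition in Appendix A of Duan, Pelger, and Xiong (2024). It allows heteroskedasticity, nonstationarity, and correlation across both dates and units. Our lower bounds use only errors that are i.i.d. across units.

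The minimax risk is $R^*=\inf_{\hat C}\sup R(\hat C)$. Here and below, the supremum is over all $\Lambda_x$ and all covariances of $e_x$ allowed by Assumption 2. Estimators in the infimum may use $h$ and $\Lambda_y$, although the list estimator does not.

Let $\phi$ be the standard normal density. For independent $\xi\sim\mu$ and $z\sim\mathcal N(0,1)$, let $p$ be the density of $y=\sqrt b\,\xi+z$. The information in one target date is
$$\mathcal I=\mathbb E\log\frac{\phi(z)}{p(y)}\in\Big(0,\tfrac12\log(1+b)\Big].$$

## 4 Main Results

### 4.1 Non-Gaussian Factors

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that $\mu$ is not Gaussian.*

1. *If $\liminf m\mathcal I/\log\rho>2$, then the list estimator satisfies $\sup R(\hat C)\to0$.*
2. *If $\limsup m\mathcal I/\log\rho<2$ and the $F_t$ are i.i.d. and sub-Gaussian, then $R^*\to1$.*

Read as a condition on strength, the threshold for i.i.d. sub-Gaussian factors is
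$$a=\frac NT\,e^{-(1+o(1))\,m\mathcal I/2}.$$
Within the range of Assumption 3, each observed date lowers the required strength by a constant factor. Ignorance of the law of the factor has no first-order cost.

### 4.2 Gaussian Factors

**Theorem 2.** *Suppose that Assumptions 1–3 hold and that the $F_t$ are i.i.d. $\mathcal N(0,1)$.*

1. *If $m/\rho^2\to0$, then $R^*\to1$. This remains true if $F_Q$ is observed without noise.*
2. *If $m/(\rho^2\log T)\to\infty$, then $R^*\to0$.*

The gap between the two theorems comes from rotations. Every normalized combination of Gaussian imitations is another imitation, so the target must estimate about $\rho^2$ coefficients. For any other law, mixing changes the marginal distribution, and the target only has to find one index among about $\rho^2$.

### 4.3 The Smallest Usable Strength

The first two conditions of Assumption 3 cannot be relaxed by more than $\sqrt{\log T}$ in terms of $a$.

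**Proposition 1.** *Suppose that Assumptions 1 and 2 hold with i.i.d. sub-Gaussian $F_t$. If*
$$\frac{a}{1+\sqrt{N/T}+N/T^{3/2}}\to0,$$
*then $R^*\to1$, whatever $m\le T/2$ is.*

### 4.4 Comparison with Target-PCA

For a weight $\gamma>0$, one-factor target-PCA computes the leading eigenvector $(\alpha,\beta)$ of
$$\tilde\Sigma^{(\gamma)}=\begin{pmatrix}X^\top X/T&\sqrt\gamma\,X_Q^\top Y_Q/m\\ \sqrt\gamma\,Y_Q^\top X_Q/m&\gamma\,Y_Q^\top Y_Q/m\end{pmatrix}.$$
It imputes $\tilde C^{(\gamma)}_{Q^c}=X_{Q^c}\alpha\beta^\top/(\sqrt\gamma\|\alpha\|^2)$, which we read as zero if $\alpha=0$.

Divide the dates into consecutive blocks of a fixed length $d\ge3$ that divides $T$. Let $B$ be the projection onto vectors that are constant within blocks. Let the columns of $e_x$ be i.i.d. $\mathcal N(0,(I+B)/2)$, which satisfies Assumption 2.3. With monthly data and $d=12$, each unit has its own monthly and annual shocks.

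**Proposition 2.** *Suppose that Assumption 2 holds with these errors, with i.i.d. $F_t$, and with $\|\Lambda_x\|^2=a\ge1$ and $\rho\to\infty$. Let $Q$ be independent of the data and contain at most one date per block with probability tending to one. Then*
$$\inf_{\gamma>0}\frac{\|\tilde C^{(\gamma)}_{Q^c}-C_{Q^c}\|_F^2}{\|C_{Q^c}\|_F^2}\ \ge\ \frac{d-2}{d-1}-o_p(1).$$

The condition on $Q$ holds under Assumption 1 when $m=o(\sqrt T)$. It also holds when every $d$-th date is observed. The infimum covers weights chosen from the data, and even weights chosen with knowledge of $C$. There is no conflict with the theory of target-PCA, which assumes strong auxiliary factors.

## 5 Extensions

The auxiliary panel may have factors of its own, of any strength. Suppose that
$$X=F\Lambda_x^\top+H+e_x,$$
where $H$ has rank at most a fixed $r$ and $H\Lambda_x=0$. The pair $(H,e_x)$ takes the place of $e_x$ in Assumption 2.4.

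**Proposition 3.** *In this model, suppose in addition that $\|\Lambda_x\|^2\le\kappa a$ for a fixed $\kappa$. Before forming the list, replace each eigenvalue $x$ of $XX^\top/a$ by $\min(x,\nu)$, where $\nu=\sqrt\omega\,\rho T$. Then Theorem 1.1 continues to hold.*

## 6 Conclusion

In our one-factor model, transfer learning remains possible far below the strength that principal components require. The price in target observations is logarithmic in the shortfall $\rho$ for a non-Gaussian factor, and essentially quadratic for an i.i.d. Gaussian one.

Several questions remain open. The list estimator searches over exponentially many matrices, and we do not know whether the logarithmic sample size is attainable in polynomial time. Our positive results use random rather than equally spaced dates, and one target factor. A factor $\log T$ separates the two parts of Theorem 2.

## Appendix: Proofs

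**Notation.** "With high probability" (w.h.p.) means with probability tending to one. Stochastic orders are uniform over $\Lambda_x$ and the covariance of $e_x$. The symbol $C_0$ denotes absolute constants, and $C_j$ constants that depend on $j$. For $v\in\mathbb R^T$, let $\chi_v(u)=T^{-1}\sum_te^{\mathrm iuv_t}$. Assumption 3 and the choice of $\omega$ give
$$K/T\le2\omega^{-6},\qquad\tau\rho/K\le1/\omega,\qquad\log(2\omega K)=(2+o(1))\log\rho.\tag{1}$$

We use three standard facts.

First, let $G$ be an $n\times K$ matrix with $K\le n$, whose rows are independent, centered, isotropic, and of bounded sub-Gaussian norm. By Vershynin (2018, Theorem 4.6.1),
$$\|G^\top G/n-I\|=O_p(\sqrt{K/n}).\tag{2}$$

Second, for a unit vector $x$, the vector $e_x^\top x$ is Gaussian with covariance at most $MI_N$. Bernstein's inequality for its squared norm, with a union bound over a $1/4$-net of size $9^T$, gives
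$$\|e_xe_x^\top-\mathbb Ee_xe_x^\top\|=O_p(\sqrt{NT}+T).\tag{3}$$

Third, under Assumption 1, Maclaurin's inequality gives, for fixed $x_t\ge0$,
$$\mathbb E\prod_{t\in Q}x_t\le\Big(T^{-1}\sum_tx_t\Big)^m.\tag{4}$$

### A.1 Proof of Theorem 1.1

**Lemma 1.** *Fix $j$. A matrix $G$ whose $K$ columns are independent paths of $h_j$ belongs to $\mathcal U_j$ w.h.p.*

*Proof.* Split the dates into residue classes modulo $2j+1$. Within a class the rows are independent, and each has independent entries bounded by $j$. Applying (2) to each class bounds the left side of (U1) by $O_p(\omega^{-3})$.

For $|s-t|>2j$, the product $G_s^\top G_t$ is a sum of $K$ independent centered terms bounded by $j^2$. By Hoeffding's inequality, (U2) fails with probability at most $2T^2\exp(-\omega^2\log T/(2j^4))\to0$.

For (U3), consider a class of $n$ rows. Apply symmetrization and the contraction inequality to the 1-Lipschitz functions $\sin x$ and $\cos x-1$. With independent signs $\sigma_t$, the expected supremum over $\|\beta\|\le\omega$ is at most
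$$C_0\,\omega\,\mathbb E\Big\|n^{-1}\sum_t\sigma_tG_t\Big\|\le C_0\,\omega\sqrt{K/n}=O(\omega^{-2}).\qquad\blacksquare$$

The next lemma does not use non-Gaussianity.

**Lemma 2.** *Fix a small $\delta>0$ and an index $j$ with $\|h_j-h\|_{L^2}\le\delta$. With probability at least $1-C_0\sqrt\delta-o(1)$, some unit vector $\beta$ satisfies*
$$\|F-U^{(j)}\beta\|^2\le C_0\sqrt\delta\,T.$$

*Proof.* For $U\in\mathcal U_j$, the matrix $UU^\top-[U]$ has at most $4j+1$ nonzero entries per row, each bounded by $j^2K$. Its operator norm is therefore at most $C_jK=o(T)$. With (U1) and (U2), this shows that every $L\in\mathcal C_j$ satisfies
$$\max_{s,t}|L_{st}|\le\tau,\qquad\|L\|\le(1+o(1))T,\qquad\|L\|_*\le C_jKT.\tag{5}$$

Let $g_1$ be the path of $h_j$ built from the innovations of $F$. By the ergodic theorem, $\|F\|^2/T\to1$ in probability and $\|F-g_1\|^2\le2\delta^2T$ w.h.p. The matrix $G=(g_1,\dots,g_K)$ has i.i.d. columns and is independent of $e_x$. Define
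$$A^\circ=GG^\top+e_xe_x^\top/a.$$
Let $L^\circ$ be its projection onto $\mathcal C_j$, and put $\Delta=L^\circ-GG^\top$.

*Step 1: The fit is accurate on average.* The absolute entries of $\mathbb Ee_xe_x^\top$ sum to at most $MNT$. By (1), (3), and (5),
$$\sup_{L\in\mathcal C_j}|\langle e_xe_x^\top/a,L\rangle|\le M\tau\rho T^2+KT^2\,O_p\Big(\frac{1+\sqrt{N/T}}a\Big)=o_p(KT^2).\tag{6}$$
By Lemma 1, $[G]\in\mathcal C_j$ w.h.p. The variational inequality for projections then gives
$$\|L^\circ-[G]\|_F^2\le\langle A^\circ-[G],L^\circ-[G]\rangle\le\|GG^\top-[G]\|_F\,\|L^\circ-[G]\|_F+o_p(KT^2).$$
Since $\|GG^\top-[G]\|_F^2\le C_jK^2T=o(KT^2)$, we obtain $\|\Delta\|_F^2=o_p(KT^2)$.

*Step 2: It is accurate for $g_1$.* Choose $\delta_T\to0$ so that
$$\mathcal E=\{G\in\mathcal U_j,\ \|\Delta\|_F^2\le\delta_TKT^2\}$$
holds w.h.p. Permuting the columns of $G$ changes neither $\Delta$ nor $\mathcal E$. On $\mathcal E$ we have $\|G\|^2\le2T$, so
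$$\mathbb E\big[1_{\mathcal E}\|\Delta g_1\|^2\big]=K^{-1}\mathbb E\big[1_{\mathcal E}\|\Delta G\|_F^2\big]\le2\delta_TT^3 .$$
Hence $g_1^\top L^\circ g_1\ge\|g_1\|^4-o_p(T^2)=(1-o_p(1))T^2$. The operator norm bound in (5) lets us replace $g_1$ by $F$. Thus $F^\top L^\circ F\ge(1-C_0\delta)T^2$ w.h.p.

*Step 3: Return to the data.* Let $s=\|\Lambda_x\|^2/a\ge1$. Then $A-A^\circ=(s-1)FF^\top+E$, where
$$E=FF^\top-g_1g_1^\top+\big(F\Lambda_x^\top e_x^\top+e_x\Lambda_xF^\top\big)/a .$$
As $\mathbb E\|e_x\Lambda_x\|^2\le MTsa$, we have $\|E\|_F^2\le C_0\delta^2T^2+O_p(sT^2/a)$.

Put $D=\hat L-L^\circ$ and $x=-F^\top DF/T^2$. Projections onto a convex set satisfy $\|D\|_F^2\le\langle D,A-A^\circ\rangle$. Together with $2\langle D,E\rangle\le\|D\|_F^2+\|E\|_F^2$, this gives
$$\|D\|_F^2+2(s-1)xT^2\le\|E\|_F^2 .$$
Suppose that $x>0$. W.h.p., $x\le3$ by (5), and $\|D\|_F^2\ge x^2T^4/\|F\|^4\ge x^2T^2/2$. The left side is then at least $sx^2T^2/2$, so $x^2\le C_0\delta^2+o_p(1)$. In all cases, w.h.p.,
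$$F^\top\hat LF\ge(1-C_0\delta)T^2 .$$

*Step 4: Draw one matrix.* By (5), $F^\top[U]F\le(1+o_p(1))T^2$ simultaneously for all $U\in\mathcal U_j$. The $\pi$-average of these numbers is $F^\top\hat LF$. Apply Markov's inequality to their distance from the upper bound. With probability at least $1-C_0\sqrt\delta-o(1)$, the drawn matrix $U$ satisfies $F^\top[U]F\ge(1-\sqrt\delta)T^2$, and hence $\|U^\top F\|^2\ge(1-2\sqrt\delta)T^2$. For $\beta=U^\top F/\|U^\top F\|$, condition (U1) yields
$$\|F-U\beta\|^2=\|F\|^2-2\|U^\top F\|+\|U\beta\|^2\le C_0\sqrt\delta\,T.\qquad\blacksquare$$

We need the following stable form of Pólya's characterization of the normal law.

**Lemma 3.** *Let $\mu$ be non-Gaussian, with mean zero, variance one, and characteristic function $\psi$. For every $\epsilon\in(0,1)$ there are $u_0,c>0$ such that, for unit vectors $\beta$ of any dimension,*
$$\sup_{|u|\le u_0}\Big|\psi(u)-\prod_l\psi(u\beta_l)\Big|\le c\quad\Longrightarrow\quad\max_l|\beta_l|>1-\epsilon .$$

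*Proof.* Suppose not. Then there are unit vectors $\beta^{(n)}$ with all $|\beta^{(n)}_l|\le1-\epsilon$ such that $\mathcal T_n\mu\to\mu$ weakly. Here $\mathcal T_n$ maps a law to the law of $\sum_l\beta^{(n)}_l\xi_l$, with the $\xi_l$ drawn independently from it.

All second moments equal one, so the convergence also holds in the Wasserstein distance $W_2$. Coupling the summands independently shows that $\mathcal T_n$ is 1-Lipschitz for $W_2$ on centered laws. Therefore
$$W_2(\mathcal T_n^{k}\mu,\mu)\le k\,W_2(\mathcal T_n\mu,\mu),$$
which tends to zero if $k=k_n\to\infty$ slowly enough. But $\mathcal T_n^{k}\mu$ is the law of a weighted sum of i.i.d. variables, whose squared weights sum to one and whose largest absolute weight is at most $(1-\epsilon)^{k}$. By Lindeberg's theorem it converges to $\mathcal N(0,1)$, a contradiction. $\blacksquare$

**Lemma 4.** *If $\mu$ is not Gaussian, then $\min_{v\in\mathcal L}\|v-F\|^2=o_p(T)$.*

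*Proof.* Fix $\epsilon$ and take $u_0,c$ from Lemma 3. Take $j$, $U=U^{(j)}$, and $\beta$ from Lemma 2. Compare $\psi(u)$ successively with
$$\chi_F(u),\qquad\chi_{U\beta}(u),\qquad\prod_l\psi_j(u\beta_l),\qquad\prod_l\psi(u\beta_l).$$
Uniformly in $|u|\le u_0$, the four differences are at most $o_p(1)$, $C_0u_0\delta^{1/4}$, $1/\omega$, and $u_0\delta$. These bounds follow, in order, from the ergodic theorem, Lemma 2, (U3), and coupling the centered summands.

For small $\delta$, Lemma 3 shows that $\beta$ is within $\sqrt{2\epsilon}$ of a signed coordinate vector. Some $v\in\mathcal L$ therefore has $\|v-F\|\le(C_0\delta^{1/4}+2\sqrt\epsilon)\sqrt T$, with probability at least $1-C_0\sqrt\delta-o(1)$. Both $\epsilon$ and $\delta$ can be arbitrarily small. $\blacksquare$

*Proof of Theorem 1.1.* Put $z=e_y\Lambda_y/\sqrt b$ and $y=\sqrt bF+z$. Since $m\to\infty$, the average over $Q$ of any fixed integrable function of $(F_t,e_{y,t})$ converges in probability to its mean. This follows from truncation, Chebyshev's inequality for random sampling, and the ergodic theorem. In particular, $\hat\Lambda_y$ is consistent up to sign. As $\mathcal L=-\mathcal L$, we may take the sign to be correct.

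*Step 1: The selected series fits well.* The member $v^*$ of $\mathcal L$ closest to $F$ is independent of $Q$. Lemma 4 and Markov's inequality give $\|v^*_Q-F_Q\|^2=o_p(m)$. Hence
$$\|Y_Q-\hat v_Q\hat\Lambda_y^\top\|_F\le\|e_{y,Q}\|_F+o_p(\sqrt m).$$
This forces $\|\hat v_Q\|=O_p(\sqrt m)$, so the same inequality holds with $\Lambda_y$ in place of $\hat\Lambda_y$. Square it and cancel the components orthogonal to $\Lambda_y$. It follows that for every fixed $\delta>0$, the event
$$\mathcal A_v=\big\{\|y_Q-\sqrt b\,v_Q\|^2\le\|z_Q\|^2+\delta m\big\}$$
holds for $v=\hat v$ w.h.p.

Fix $\epsilon>0$, and call $v\in\mathcal L$ *far* if $\|v-F\|^2\ge\epsilon T$. We show that w.h.p. no far $v$ satisfies $\mathcal A_v$. Write $\mathbb P'$ for probability given $F$ and the matrices $U^{(j)}$, so that only $Q$ and $z$ are random.

*Step 2: A crude bound for every far series.* Let $\eta_1=\epsilon/10$ and $J_v=\{t:|v_t-F_t|>\eta_1\}$. By (U1), uniformly over $\mathcal L$,
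$$\|v-F\|^2=\|v\|^2-\|F\|^2-2F^\top(v-F)\le o_p(T)+2\eta_1T+6\sqrt T\,\|F_{J_v}\| .$$
The ergodic theorem and $\mathbb EF_t^2<\infty$ give an $\eta_2>0$ such that, w.h.p., $\|F_J\|\le\eta_1\sqrt T$ for all sets with $|J|\le\eta_2T$. Every far $v$ therefore has $|J_v|>\eta_2T$. Consequently, for some $c_1=c_1(\epsilon)>0$,
$$T^{-1}\sum_t\exp\big(-b(v_t-F_t)^2/8\big)\le e^{-c_1}.$$
The $t$-th summand is the expectation over $z_t$ of $\exp\{-[(y_t-\sqrt bv_t)^2-z_t^2]/4\}$. For $\delta\le2c_1$, Markov's inequality and (4) give
$$\mathbb P'(\mathcal A_v)\le e^{\delta m/4-c_1m}\le e^{-c_1m/2}.\tag{7}$$

*Step 3: A sharper bound.* By dominated convergence, choose $\eta>0$ so that $q=p+\eta$ satisfies $\mathbb E\log\{\phi(z_t)/q(y_t)\}\ge\mathcal I-\delta$. The event
$$\mathcal B=\Big\{\sum_{t\in Q}\log\frac{\phi(z_t)}{q(y_t)}\ge m(\mathcal I-2\delta)\Big\}$$
holds w.h.p. On $\mathcal A_v\cap\mathcal B$ we have $\prod_{t\in Q}\phi(y_t-\sqrt bv_t)/q(y_t)\ge e^{m(\mathcal I-3\delta)}$. Markov's inequality and (4) give
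$$\mathbb P'(\mathcal A_v\cap\mathcal B)\le e^{-m(\mathcal I-3\delta)}\Theta_v^m,\qquad\Theta_v=\frac1T\sum_t\int\frac{\phi(x-\sqrt bv_t)\,\phi(x-\sqrt bF_t)}{q(x)}\,dx.\tag{8}$$

*Step 4: Few series have a large $\Theta_v$.* Let $p_v(x)=T^{-1}\sum_t\phi(x-\sqrt bv_t)$, and define
$$\Phi_v(t,x)=\phi(x-\sqrt bv_t)-p_v(x),\qquad\Psi(t,x)=\phi(x-\sqrt bF_t)/q(x).$$
For the inner product given by $T^{-1}\sum_t\int dx$, we have $\|\Phi_v\|\le1$ and $\|\Psi\|\le1/\eta$. The empirical law of $F$ converges weakly to $\mu$, so $\sup_x|p_F(x)-p(x)|\le\eta$ w.h.p. On that event,
$$\Theta_v=\int\frac{p_v\,p_F}{q}+\langle\Phi_v,\Psi\rangle\le1+\langle\Phi_v,\Psi\rangle .$$

Let $v,v'$ be different columns of one of the matrices $\pm U^{(j)}$. By Parseval's identity,
$$\langle\Phi_v,\Phi_{v'}\rangle=\frac1{2\pi}\int e^{-u^2}\Big[\chi_{v-v'}(\sqrt bu)-\chi_v(\sqrt bu)\,\overline{\chi_{v'}(\sqrt bu)}\Big]du .$$
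By (U3), the bracket has modulus at most $3/\omega$ when $\sqrt{2b}\,|u|\le\omega$. The inner product is thus $o(1)$, uniformly in $j$ and in the columns.

Call $v$ *exceptional* if $\langle\Phi_v,\Psi\rangle>\delta$. If one matrix has $n$ exceptional columns, summing over them and using the Cauchy–Schwarz inequality gives
$$n^2\delta^2\le\eta^{-2}\big(n+n^2o(1)\big).$$
Hence $n\le2/(\delta\eta)^2$, and $\mathcal L$ has at most $4\omega/(\delta\eta)^2$ exceptional members.

*Step 5: Union bound.* Use (7) for the exceptional far series and (8) for the others. The probability that some far $v$ satisfies $\mathcal A_v$ is at most
$$o(1)+\frac{4\omega}{(\delta\eta)^2}e^{-c_1m/2}+2\omega K\,e^{-m(\mathcal I-4\delta)} .$$
The second term vanishes because $\omega\le\log\rho=O(m)$. The third vanishes for small $\delta$, by (1) and $\liminf m\mathcal I/\log\rho>2$.

Therefore $\|\hat v-F\|^2=o_p(T)$, and $\|\hat C-C\|_F^2/T\to0$ in probability. This loss is bounded by $4\|Y_Q\|_F^2/m+2b\|F\|^2/T$, which is uniformly integrable. Its expectation therefore tends to zero. $\blacksquare$

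### A.2 Proofs of Theorems 1.2 and 2.1

**Lemma 5.** *Let the $F_t$ be i.i.d. and sub-Gaussian. Draw $\Lambda_x$ and the covariance of $e_x$ from a prior that is independent of $(F,e_y,Q)$ and satisfies Assumption 2 w.h.p. Let $\mathcal D$ be a $\sigma$-field containing the data. If $\mathbb E\|\mathbb E[F_{Q^c}\mid\mathcal D]\|^2=o(T)$, then $R^*\to1$.*

*Proof.* Under the hypothesis, the Bayes risk given $\mathcal D$ is $1-o(1)$. Project any estimator onto the Frobenius ball of radius $\sqrt{2bT}$. On the event $\|F\|^2\le2T$, this does not increase its loss. The normalized loss of the projected estimator is uniformly integrable. Discarding the events on which $\|F\|^2>2T$ or Assumption 2 fails therefore changes its Bayes risk by $o(1)$. What remains is at most the supremum risk of the original estimator. $\blacksquare$

*A common construction.* In this subsection $K$ is a new integer with $K=o(\rho^2)$, so that $K\le T$. Let $G$ be a $T\times K$ matrix with i.i.d. entries from $\mu$, and let $u$ be an independent unit vector. For Theorem 1.2, $u$ is a uniformly chosen coordinate vector. For Theorem 2.1, it is uniform on the sphere. Set
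$$F=Gu,\qquad S=I_T+\frac{2a}NG(I_K-uu^\top)G^\top .$$
Draw $\Lambda_x\sim\mathcal N(0,(2a/N)I_N)$ independently. Given all of these, let the columns of $e_x$ be i.i.d. $\mathcal N(0,S)$.

In both cases $F$ has i.i.d. entries from $\mu$ and is independent of $S$. Also, $\|\Lambda_x\|^2\ge a$ w.h.p. By (2) and a union bound over the sub-Gaussian rows $G_t$, the absolute row sums of $S-I_T$ are at most
$$\frac2{\rho T}\sqrt T\,\|G\|\max_t\|G_t\|=O_p\Big(\frac{\sqrt{K+\log T}}\rho\Big)=o_p(1).$$
The prior therefore satisfies Assumption 2 w.h.p.

Given $(G,u)$, the columns of $X$ are i.i.d. $\mathcal N(0,I_T+(2a/N)GG^\top)$. This law does not involve $u$. Let $\mathcal D$ be generated by $G$ and the data. Then $\bar u=\mathbb E[u\mid\mathcal D]$ is a function of $(Q,G_Q,y_Q)$, where $y=Y\Lambda_y/\sqrt b$. Given $Q$, the rows $G_{Q^c}$ are independent of $\bar u$, so
$$\mathbb E\|\mathbb E[F_{Q^c}\mid\mathcal D]\|^2=\mathbb E\|G_{Q^c}\bar u\|^2=(T-m)\,\mathbb E\|\bar u\|^2 .$$
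By Lemma 5, it remains to show that $\mathbb E\|\bar u\|^2\to0$.

*Proof of Theorem 1.2.* Choose $\eta>0$ with $m\mathcal I\le(2-3\eta)\log\rho$ for large $T$, and let $K=\lceil\rho^{2-\eta}\rceil$. The entries of $\bar u$ are the posterior probabilities of the $K$ columns. Hence $\mathbb E\|\bar u\|^2\le\mathbb E\max_l\bar u_l$, which is the probability that the posterior mode $\hat l$ is the true column.

Let $W_l=\prod_{t\in Q}\phi(y_t-\sqrt bG_{tl})/p(y_t)$. For the true column, the law of large numbers gives $\log W_l=m\mathcal I+o_p(\log\rho)$. Thus $W_l\le\rho^{2-2\eta}$ w.h.p. The probability that this holds and $\hat l$ is correct equals
$$\frac1K\sum_l\mathbb E\int1\{\hat l=l,\ W_l\le\rho^{2-2\eta}\}\,W_l\prod_{t\in Q}p(y_t)\,dy_Q\ \le\ \frac{\rho^{2-2\eta}}K\to0.\qquad\blacksquare$$

*Proof of Theorem 2.1.* Let $K=\lceil\rho\sqrt m\rceil$, so that $m/K\to0$ and $K/\rho^2\to0$. Add $F_Q$ to $\mathcal D$. This reveals $Pu$, where $P$ projects onto the row space of $G_Q$. By reflection symmetry, $\bar u=Pu$. Hence $\mathbb E\|\bar u\|^2\le m/K\to0$. $\blacksquare$

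### A.3 Proof of Theorem 2.2

Return to the tuning of Section 2.3, with $\omega$ growing slowly enough that $K/m\to0$. Take $\delta$, $j$, and $U=U^{(j)}$ as in Lemma 2, and let $\hat C=UU_Q^\top Y_Q/m$.

Given $U$ and $F$, the matrix $U_Q^\top Y_Q/m$ has mean $U^\top F\Lambda_y^\top/T$. The variances of its entries sum to at most $j^2K(b\|F\|^2/T+N_y)/m$. Since $\|U\|^2\le2T$,
$$\mathbb E\|\hat C-C\|_F^2\le b\,\mathbb E\|(UU^\top/T-I)F\|^2+o(T).$$
By (U1), $\|UU^\top/T-I\|\le1$, and $\|(UU^\top/T-I)U\beta\|=o(\sqrt T)$ for unit vectors $\beta$. Lemma 2 and the $L^1$ convergence of $\|F\|^2/T$ now give $\limsup R^*\le C_0\sqrt\delta$. Let $\delta\to0$. $\blacksquare$

### A.4 Proof of Proposition 1

After passing to subsequences, one of $a$, $a^2T/N$, and $T/\rho^2$ tends to zero. Condition on $Q$, fix $t\notin Q$, and reveal all $F_s$ with $s\ne t$. The target then carries no further information about $F_t$.

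Suppose that $\mathbb Ee^{xF_t}\le e^{\sigma^2x^2/2}$ for all $x$. By the variational formula for relative entropy, the second moment of the posterior mean of $F_t$ is at most $2\sigma^2$ times the mutual information between $F_t$ and what is observed. That information is at most the expected relative entropy to any reference law that does not depend on $F_t$. By Lemma 5, it suffices to show that this bound vanishes.

*Case $a\to0$.* Take i.i.d. standard normal errors and a known $\Lambda_x$ with $\|\Lambda_x\|^2=a$. The information is at most $a/2$.

*Case $a^2T/N\to0$.* Take the same errors and $\Lambda_x\sim\mathcal N(0,cI_N)$ with $c=2a/N$. Given the other dates, $\Lambda_x\sim\mathcal N(\bar\Lambda,c'I_N)$, where $c'=c/(1+c\sum_{s\ne t}F_s^2)$. Moreover,
$$\mathbb E\|\bar\Lambda\|^2=N\,\mathbb E(c-c')\le Nc^2T.$$
Row $t$ of $X$ then has law $\mathcal N(F_t\bar\Lambda,(1+c'F_t^2)I_N)$. Its relative entropy to $\mathcal N(0,I_N)$ is at most $F_t^2\|\bar\Lambda\|^2/2+Nc^2F_t^4/4$, whose mean is $O(a^2T/N)$.

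*Case $T/\rho^2\to0$.* Keep this prior for $\Lambda_x$. Give the units independent errors with covariance $S=I+\sigma_0W/T$. Here $W$ is symmetric with independent standard normal entries on and above the diagonal, and $\sigma_0=\min(M-1,1)/2$. W.h.p., $S$ is positive definite with absolute row sums at most $M$.

The columns of $X$ are then i.i.d. $\mathcal N(0,V)$ with $V=S+2FF^\top/(\rho T)$. On the negligible event that $S$ is not positive definite, generate $X$ from the positive part of $V$. It therefore suffices to reveal $V$. Only the entries in its row and column $t$ involve $F_t$. Their relative entropy to the law at $F_t=0$ is $2F_t^2\|F\|^2/(\sigma_0\rho)^2$, whose mean is $O(T/\rho^2)$. $\blacksquare$

### A.5 Proof of Proposition 2

Write $2XX^\top/N=I+B+E$. Since $T/N=1/(a\rho)\to0$, (3) gives
$$\|E\|=O_p(\sqrt{T/N}+1/\rho)=o_p(1).$$
Work on the event that each block contains at most one observed date. The following bounds hold simultaneously for all $\gamma$.

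Let $\lambda$ be the leading eigenvalue of $\tilde\Sigma^{(\gamma)}$ and put $\zeta=2\lambda T/N$. As $\lambda\ge\|X\|^2/T$, we have $\zeta\ge2-\|E\|$. Define $w\in\mathbb R^T$ by adding $\sqrt\gamma\,Y_Q\beta/m$ to the coordinates $Q$ of $X\alpha/T$. The eigenvector equation gives $\lambda\alpha=X^\top w$. Multiplying by $X$ and restricting to $Q^c$ yields
$$(\zeta-1)w_{Q^c}=(Bw)_{Q^c}+(Ew)_{Q^c}.\tag{9}$$

The submatrix of $B$ with rows $Q^c$ and columns $Q$ has orthogonal columns of norm $\sqrt{d-1}/d$. So (9) implies
$$\frac{\sqrt{d-1}}d\|w_Q\|\le\zeta\|w_{Q^c}\|+\|E\|\,\|w\|.$$
Hence $\|w\|\le C_d\,\zeta\|w_{Q^c}\|$ w.h.p., with $C_d$ depending only on $d$.

Let $\Pi$ project onto vectors on $Q^c$ that are constant within blocks. Applying $I-\Pi$ to (9) removes the term in $B$. Since $\zeta/(\zeta-1)\le3$ w.h.p.,
$$\|(I-\Pi)w_{Q^c}\|\le3C_d\|E\|\,\|w_{Q^c}\| .$$
Every column of $\tilde C^{(\gamma)}_{Q^c}$ is a multiple of $w_{Q^c}$. The relative error is therefore at least $1-\|\Pi F_{Q^c}\|^2/\|F_{Q^c}\|^2-o_p(1)$. By the law of large numbers, the ratio equals $(T/d)/(T-m)+o_p(1)$, and $(T/d)/(T-m)\le1/(d-1)$. $\blacksquare$

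### A.6 Proof of Proposition 3

Let $A_1=XX^\top/a$, $A_0=(H+e_x)(H+e_x)^\top/a$, and $Z=A_1-A_0$. Since $H\Lambda_x=0$,
$$Z=sFF^\top+(F\Lambda_x^\top e_x^\top+e_x\Lambda_xF^\top)/a,\qquad 1\le s\le\kappa .$$
The second term has Frobenius norm $o_p(T)$.

Put $\varphi(x)=\max(x-\nu,0)$. The new input to the estimator is
$$A_1-\varphi(A_1)=\Xi+Z-E',$$
where $\Xi=A_0-\varphi(A_0)$ and $E'=\varphi(A_1)-\varphi(A_0)$. The matrix $\Xi$ is independent of the matrix $G$ in Lemma 2. The proof of that lemma applies with $\Xi$ in place of $e_xe_x^\top/a$, provided that $\Xi$ satisfies (6) and $\|E'\|_F=o_p(T)$. We verify both conditions.

By (3), $\|e_x\|^2/a=O_p(\rho T)$, which is at most $\nu/2$ w.h.p. On that event, at most $r$ eigenvalues of $A_0$ exceed $\nu/2$. The matrix $\Xi-e_xe_x^\top/a$ then has rank at most $3r$ and operator norm at most $\nu$. Its absolute entries sum to at most $\sqrt{3r}\,\nu T$. By (1) and (5), its inner product with any $L\in\mathcal C_j$ is at most $\sqrt{3r}\,KT^2/\sqrt\omega$ in absolute value. This proves (6) for $\Xi$.

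Let $P_0$ project onto the leading $r$ eigenvectors of $A_0$. Let $P_1$ project onto the eigenvectors of $A_1$ with eigenvalues above $\nu$. For eigenpairs $(x_1,u_1)$ of $A_1$ and $(x_0,u_0)$ of $A_0$,
$$|u_1^\top E'u_0|=|\varphi(x_1)-\varphi(x_0)|\,|u_1^\top u_0|\le|x_1-x_0|\,|u_1^\top u_0|=|u_1^\top Zu_0| .$$
The left side vanishes unless $x_1>\nu$ or $x_0>\nu$. Summing squares gives
$$\|E'\|_F^2\le\|P_1Z\|_F^2+\|P_0Z\|_F^2 .$$

The Davis–Kahan theorem gives $\|P_1(I-P_0)\|\le2\|Z\|/\nu=o_p(1)$. It therefore suffices to show that $\|P_0F\|^2=o_p(T)$. The projection $P_0$ is independent of the path $g_1$ in Lemma 2, so $\mathbb E\|P_0g_1\|^2\le(4j+1)r$. Finally, $\|F-g_1\|^2\le2\delta^2T$ w.h.p., and $\delta$ is arbitrary.

The rest of the proof of Theorem 1.1 uses $X$ only through Lemma 2. $\blacksquare$
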